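\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand\RR{\mathbb R}
\newcommand\EE{\mathbb E}
\newcommand\bA{\mathbf A}
\newcommand\bK{\mathbf K}
\newcommand\bW{\mathbf W}
\newcommand\bv{\mathbf v}
\newcommand\sU{\mathcal U}
\newcommand\sP{\mathcal P}
\newcommand\sC{\mathcal C}
\newcommand\sN{\mathcal N}

\title[The Probability of Exact Recovery]{The Probability of Exact Recovery in the $k$-Community Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a Gaussian mixture model with $k\ge2$ communities, a general signal, and noise that may be inhomogeneous and correlated. For independent noise, Li proved that maximum likelihood recovers the communities exactly if each misclassified vertex costs more than $8\log(nk)$ and each distant assignment costs more than $8n\log k$. We replace the first quantity by $500\log(k\kappa\log n)$, where $\kappa$ measures the interaction between vertices. The probability of exact recovery is then $e^{-\lambda}+o(1)$, where $\lambda$ is an explicit sum over connected sets of vertices. This gives a necessary and sufficient condition, valid throughout the critical window. We also lower the second quantity to the optimal $(4+o(1))n\log k$, for every true assignment if the likelihood is suitably penalized, and for almost every one otherwise. The results are applied to hypergraphs.
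\end{abstract}

\maketitle

\section{Introduction}

Measurements made on a network are rarely of uniform quality. Some vertices are observed more precisely than others, and some small groups are tied together by very accurate comparisons. When the vertices belong to hidden communities, these irregularities decide where an estimator makes its first mistakes, and hence whether all the communities can be identified.

We study this question in the Gaussian mixture model of Li \cite{Li}. An assignment of $n$ vertices to $k$ communities determines a $p\times n$ signal matrix, which is observed in Gaussian noise. Exact recovery means that the maximum likelihood estimator (MLE) finds the assignment with probability tending to $1$. Call the squared distance between the whitened signals of a wrong assignment and of the true one the \emph{cost} of the wrong assignment. The main theorem of \cite{Li} gives exact recovery under two conditions. The local condition asks for a cost above $8\log(nk)$ per misclassified vertex near the truth. The global condition asks for a cost above $8n\log k$ away from the truth. We improve both. Under a much smaller cost per vertex, typically of order $\log\log n$, we find the asymptotic probability of exact recovery. We also halve the constant in the global condition, and show that it cannot be reduced further.

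The closest later work is that of Li and Yang \cite{LY}, who allow correlated noise. For fixed $k$, their Proposition 2.5 locates the threshold at $8\log n$, to first order. It requires that every step of a path correcting the misclassified vertices gain at least $(1-o(1))\Delta_n$, and that $n^{1-o(1)}$ nearly uncorrelated one-vertex alternatives cost $(1+o(1))\Delta_n$, with the same $\Delta_n$. We need no such matching. In Example \ref{exblock} the cost per vertex at the threshold is smaller than $8\log n$ by an unbounded factor, and no one-vertex alternative is competitive. First-order thresholds for Gaussian weighted graphs with constant or block-constant variances appear in \cite{EN,PK}; see also \cite{Es}, and \cite{CY} for mixtures with unknown centers. For the planted bisection model, a necessary and sufficient condition in terms of single vertices was found in \cite{MNS}.

The model contains weighted hypergraphs, for which the case of two equal communities and constant noise was solved in \cite{KBG}. For any fixed number of communities and any weight function that distinguishes them, we obtain the probability of exact recovery for a wide class of noise intensities. This class allows vertices of very different degrees, as well as individual hyperedges of large weight.

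The proofs borrow several ideas. The local result uses the normal comparison method \cite[Chapter 4]{LLR}, and counts sets through small random subsets, in the spirit of \cite{KW,Sa}. The global result uses averaged posterior means \cite{YB}, the computation behind Duncan's formula \cite{Du}, Rankin's bound \cite{Ra}, and sample amplification \cite{AG}. It passes from list decoding to unique decoding, as is done for linear codes in \cite{PSW}. The constant $4$ is the classical one for orthogonal signals. When all the signals are far apart, it can also be reached by comparison with a regular simplex; see \cite{BKT} for such geometric methods. Here nearby signals are allowed, and they may be arranged arbitrarily.

Section \ref{bmr} describes the model and states the results. Section \ref{gm1} computes the probability of exact recovery. Section \ref{gm2} weakens the global condition. Section \ref{hg} treats hypergraphs and gives examples. Appendix \ref{app} contains the Gaussian comparison lemma.

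\section{Backgrounds and Main Results}\label{bmr}

All parameters may depend on $n$ unless they are said to be fixed, and limits are taken as $n\to\infty$.

\subsection{Gaussian mixture model}

Let $n\ge k\ge2$, and let $\Omega$ be the set of assignments $x:[n]\to[k]$. Given $\theta:\Omega\times[p]\times[k]\to\RR$, the signal of $x$ is the matrix $(\bA_x)_{i,j}=\theta(x,i,x(j))$. We regard matrices as vectors indexed by entries $\alpha\in[p]\times[n]$. If $y$ is the true assignment, the observation is
\[
\bK_y=\bA_y+\Xi^{-1/2}\bW,
\]
where $\bW$ is standard Gaussian and $\Xi$ is a known positive definite matrix. The model of \cite{Li} is the case $\Xi=\mathrm{diag}(\sigma_\alpha^{-2})$. Put
\[
\mu_x=\Xi^{1/2}\bA_x,\qquad L(x,z)=\|\mu_x-\mu_z\|^2,\qquad D(x,z)=|\{u:x(u)\ne z(u)\}|.
\]
The class of $x$ is $C(x)=\{z\in\Omega:\bA_z=\bA_x\}$. Under \cite[Assumption 2.5]{Li} this is the equivalence class used there. For a sample space $\Gamma\subseteq\Omega$ containing $y$, the MLE is
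\[
\hat y=\mathrm{argmin}_{x\in\Gamma}\|\Xi^{1/2}\bK_y-\mu_x\|^2 .
\]
In \cite{Li}, $y\in\Omega_c$ and $\Gamma=\Omega_{2c/3}$, where $\Omega_c$ is the set of assignments with at least $cn$ vertices in each community.

\begin{assumption}\label{a1}
There are a set $\sU$ with $y\in\sU\subseteq\Gamma$ and numbers $\Delta,R>0$ such that
\begin{enumerate}
\item $L(x,y)\ge\Delta D(x,y)$ for all $x\in\sU$;
\item $L(x,y)\ge R$ for all $x\in\Gamma$ with $C(x)\cap\sU=\emptyset$.
\end{enumerate}
\end{assumption}

This follows from Assumptions 2.2 and 2.4 of \cite{Li}, as shown in Section 3 of that paper. There $\sU$ consists of the assignments relabelling at most $\epsilon n$ vertices of each true community, $R=T(n)/B_1^2$, and $\Delta$ is Li's one-step gain up to a factor $1+o(1)$. In our notation, \cite[Theorem 2.6]{Li} gives $\Pr(\hat y\in C(y))\to1$ when
\begin{equation}\label{glob8}
R-8n\log k\to\infty
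\end{equation}
and, with a constant $\delta>0$,
\begin{equation}\label{loc8}
(1-\delta)\Delta-8\log(nk)\to\infty .
\end{equation}

To go below \eqref{loc8} we measure how the vertices interact. Let $V_\alpha$ be the set of vertices on whose labels the function $x\mapsto(\bA_x)_\alpha$ depends, and let $b_\alpha$ be the difference between its maximum and its minimum. Set $J_{uu}=0$, and
\[
J_{uv}=\sum_{\alpha,\beta:\ u,v\in V_\alpha\cup V_\beta}|\Xi_{\alpha\beta}|\,b_\alpha b_\beta\quad(u\ne v),\qquad d_u=\sum_vJ_{uv}.
\]
For independent noise, $J_{uv}$ is the sum of $b_\alpha^2/\sigma_\alpha^2$ over the entries involving both $u$ and $v$. Let $S_x=\{u:x(u)\ne y(u)\}$. For $P\subseteq[n]$, let $x_P$ agree with $x$ on $P$ and with $y$ elsewhere.

\begin{assumption}\label{a2}
For $\sU$ and $\Delta$ as above, and a number $\kappa\ge1$,
\begin{enumerate}
\item $x_P\in\sU$ whenever $x\in\sU$ and $P\subseteq[n]$;
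\item $L(x,z)\ge\Delta D(x,z)$ for all $x,z\in\sU$ with $|S_x|,|S_z|\le\log n$;
\item $\sum_{u\in S_x}d_u\le\kappa L(x,y)$ for all $x\in\sU$.
\end{enumerate}
\end{assumption}

In the setting of \cite{Li}, part (1) is clear, and part (2) follows by summing the one-step gains, provided $\epsilon n\ge2\log n$. Part (3) only defines $\kappa$. It always holds with $\kappa=\max\{1,\max_ud_u/\Delta\}$.

\begin{definition}\label{dlam}
Let $G$ be the graph on $[n]$ joining $u$ and $v$ when $J_{uv}>(\log n)^{-10}$. A \emph{cluster} is an assignment $x\in\sU$ such that $S_x$ is nonempty and connected in $G$, and $L(x,y)\le32\log n$. With $Q(t)=\Pr(\sN(0,1)>t)$, let
\[
\lambda=\sum_{x\ \mathrm{cluster}}Q\Big(\tfrac12\sqrt{L(x,y)}\Big).
\]
\end{definition}

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} and condition \eqref{glob8} hold, and that
\begin{equation}\label{loc}
\Delta\ge500\log(k\kappa\log n).
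\end{equation}
Then
\[
\Pr(\hat y\in C(y))=e^{-\lambda}+o(1).
\]
In particular, exact recovery occurs if and only if $\lambda\to0$, and the probability of success tends to $0$ if and only if $\lambda\to\infty$.
\end{theorem}

Theorem \ref{t1} is proved in Section \ref{gm1}. Condition \eqref{loc} is weaker than \eqref{loc8} whenever $k\kappa\le n^{1/100}$. It asks only for a multiple of $\log\log n$ when $k\kappa\le(\log n)^{O(1)}$. We have not optimized the constant $500$, but it cannot be replaced by $5$; see Example \ref{ex5}.

We turn to the global condition. The next theorem needs no assumption on the model. A \emph{penalized MLE} is an estimator
\[
\tilde y=\mathrm{argmin}_{x\in\Gamma}\big\{\|\Xi^{1/2}\bK_y-\mu_x\|^2+\mathrm{pen}(x)\big\},
\]
where $\mathrm{pen}:\Gamma\to[0,\infty]$ depends neither on $y$ nor on the observation.

\begin{theorem}\label{t2}
Suppose that $\Gamma$ meets at most $e^H$ classes, where $H\ge3$, and let $1\le a\le\sqrt H$. Let $\rho(y)$ be the probability that some $x\in\Gamma$ with $0<L(x,y)<4H+a\sqrt H$ has likelihood at least that of $y$. Put
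\[
\varepsilon=e^{-a^2/288}+\frac{2\log H+10}{\sqrt H}.
\]
\begin{enumerate}
\item There is a penalized MLE with $\Pr(\tilde y\notin C(y))\le\rho(y)+\varepsilon$ for every $y\in\Gamma$.
\item For all but a fraction $\sqrt\varepsilon$ of the classes $C(y)$ meeting $\Gamma$,
\[
\rho(y)\le\Pr(\hat y\notin C(y))\le\rho(y)+\sqrt\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
Suppose that Assumption \ref{a1} holds and
\begin{equation}\label{glob4}
\frac{R-4n\log k}{\sqrt{n\log k}}\to\infty .
\end{equation}
There are a penalized MLE $\tilde y$ and a set $\mathcal X$ containing a vanishing fraction of the classes meeting $\Gamma$, both determined by the model and $R$, with the following properties.
\begin{enumerate}
\item If $\Delta-8\log(nk)\to\infty$, then $\Pr(\tilde y\in C(y))\to1$. The same holds for $\hat y$ if $C(y)\notin\mathcal X$.
\item If Assumption \ref{a2} and \eqref{loc} hold, then $\Pr(\tilde y\in C(y))\ge e^{-\lambda}-o(1)$. Moreover $\Pr(\hat y\in C(y))=e^{-\lambda}+o(1)$ if $C(y)\notin\mathcal X$.
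\end{enumerate}
\end{theorem}

Theorems \ref{t2} and \ref{t3} are proved in Section \ref{gm2}. Since $\Gamma$ is arbitrary, Theorem \ref{t3}(1) also applies when the community sizes are known. No estimator allows a constant smaller than $4$ in \eqref{glob4}; see Example \ref{expar}. The exceptional set for $\hat y$ in Theorem \ref{t2} cannot be removed; see Example \ref{expen}. We make no claim about efficient computation.

\subsection{Hypergraphs}

Let $s\ge2$ and $\phi:[k]^s\to\RR$. Taking $p=n^{s-1}$, we index the entries by hyperedges $\alpha=(\alpha_1,\dots,\alpha_s)\in[n]^s$ and set
\[
(\bA_x)_\alpha=\phi(x(\alpha_1),\dots,x(\alpha_s)),\qquad\Xi=\mathrm{diag}(\sigma_\alpha^{-2}).
\]
We say that $\phi$ \emph{distinguishes the communities} if, for all $a\ne b$, there is a tuple in which replacing one coordinate $a$ by $b$ changes the value of $\phi$. For vertex weights $\omega_u>0$, write $\omega(P)=\sum_{u\in P}\omega_u$ and $M=\omega([n])$.

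\begin{theorem}\label{t4}
Fix $k$, $s$, $c>0$ and a function $\phi$ that distinguishes the communities. There is a constant $C_0$ with the following property. Suppose that some weights $\omega_u$ and some $\kappa_0\ge1$ satisfy
\begin{enumerate}
\item $\omega(y^{-1}(a))\ge cM$ for all $a\in[k]$;
\item $\sigma_\alpha^{-2}\ge\omega_{\alpha_1}\cdots\omega_{\alpha_s}$ for all $\alpha$, and $\sum_{\alpha\ni u}\sigma_\alpha^{-2}\le\kappa_0\,\omega_uM^{s-1}$ for all $u$;
\item $\omega_uM^{s-1}\ge C_0\log(\kappa_0\log n)$ for all $u$.
\end{enumerate}
Let $\sU=\{x:\omega(S_x)\le cM/4\}$ and $\Gamma\supseteq\sU$. Then $\Pr(\hat y\in C(y))=e^{-\lambda}+o(1)$.
\end{theorem}

For constant weights, (1) says that $y\in\Omega_c$, and $\Gamma=\Omega_{2c/3}$ is allowed. Theorem \ref{t4} is proved in Section \ref{hg}.

\section{Community Detection on $k$-Community Gaussian Mixture Models}\label{gm1}

In this section we prove Theorem \ref{t1}. The lemmas use Assumptions \ref{a1}(1) and \ref{a2} and condition \eqref{loc}, and $n$ is large. Write
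\[
\ell=\log n,\quad q=k\kappa\ell,\quad\bv_x=\mu_x-\mu_y,\quad L_x=\|\bv_x\|^2,\quad J(P,P')=\sum_{u\in P,\,v\in P'}J_{uv}.
\]
By \eqref{loc}, $e^{-\Delta/16}\le q^{-31}$ and $e^{-\Delta/32}\le q^{-15}$. The log-likelihood ratio of $x$ to $y$ is
\[
\xi_x=\langle\bW,\bv_x\rangle-L_x/2 .
\]
If $L_x>0$, then
\begin{equation}\label{tail}
\Pr(\xi_x\ge0)=Q(\sqrt{L_x}/2),\qquad\Pr(\xi_x\ge-t)\le e^{t/2}\,\EE e^{\xi_x/2}=e^{t/2-L_x/8}.
\end{equation}

\begin{lemma}\label{ladd}
Let $P_1,\dots,P_j$ partition $S_x$, and let $I=\sum_{i<i'}J(P_i,P_{i'})$. Then
\[
\Big|L_x-\sum_iL_{x_{P_i}}\Big|\le3I,\qquad\Big\|\bv_x-\sum_i\bv_{x_{P_i}}\Big\|^2\le9I .
\]
If $S_x\cap S_z=\emptyset$, then $|\langle\bv_x,\bv_z\rangle|\le J(S_x,S_z)$.
\end{lemma}

\begin{proof}
Let $a_\alpha(x)=(\bA_x-\bA_y)_\alpha$. It depends only on the labels in $V_\alpha$, vanishes if $V_\alpha\cap S_x=\emptyset$, and has absolute value at most $b_\alpha$. The last claim follows from $\langle\bv_x,\bv_z\rangle=\sum_{\alpha,\beta}\Xi_{\alpha\beta}a_\alpha(x)a_\beta(z)$.

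Let $t=t(\alpha,\beta)$ be the number of parts meeting $V_\alpha\cup V_\beta$. The definition of $J$ gives $\sum_{\alpha,\beta}\binom t2|\Xi_{\alpha\beta}|b_\alpha b_\beta\le I$. Put $r_\alpha=a_\alpha(x)-\sum_ia_\alpha(x_{P_i})$, and consider
\[
a_\alpha(x)a_\beta(x)-\sum_ia_\alpha(x_{P_i})a_\beta(x_{P_i})\qquad\text{and}\qquad r_\alpha r_\beta .
\]
Both vanish if $t\le1$. If $t\ge2$, their absolute values are at most $(t+1)b_\alpha b_\beta\le3\binom t2b_\alpha b_\beta$ and $(t+1)^2b_\alpha b_\beta\le9\binom t2b_\alpha b_\beta$ respectively. Multiply by $\Xi_{\alpha\beta}$ and sum.
\end{proof}

Call $u$ a \emph{hub} if $d_u>100\kappa\ell$. Every other vertex has at most $g=100\kappa\ell^{11}$ neighbors in $G$. Let $\sP$ be the set of $x\in\sU$ for which $S_x$ is nonempty, connected in $G$, and contains no hub. Let $\sP_0$ be the set of clusters. Assumption \ref{a2}(3) shows that $\sP_0=\{x\in\sP:L_x\le32\ell\}$. The bound $Q(t)\ge e^{-t^2/2}/(2t\sqrt{2\pi})$ for $t\ge1$ gives
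\begin{equation}\label{mills}
|S_x|\le\ell,\qquad e^{-L_x/8}\le15\sqrt\ell\;Q(\sqrt{L_x}/2)\qquad(x\in\sP_0).
\end{equation}

\begin{lemma}\label{lcount}
For every vertex $u$,
\begin{equation}\label{root}
\sum_{x\in\sP:\ u\in S_x}e^{8|S_x|/\ell-\Delta|S_x|/16}\le q^{-17}.
\end{equation}
The sum $\Lambda=\sum_{x\in\sP}e^{8|S_x|/\ell-L_x/8}$ is at most $15e^8\sqrt\ell\,\lambda+1/n$, and $\sP\setminus\sP_0$ contributes at most $1/n$ to it.
\end{lemma}

\begin{proof}
There are at most $4^j$ rooted plane trees with $j$ vertices. By considering spanning trees, we see that at most $(4gk)^j\le q^{12j}$ members of $\sP$ satisfy $u\in S_x$ and $|S_x|=j$. The sum in \eqref{root} is therefore at most $\sum_{j\ge1}q^{(12+1-31)j}\le q^{-17}$.

For $x\in\sP\setminus\sP_0$ we have $e^{-L_x/8}\le n^{-2}e^{-\Delta|S_x|/16}$. Summing \eqref{root} over $u$ bounds the contribution of these $x$ by $1/n$. For $x\in\sP_0$ use \eqref{mills}.
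\end{proof}

The next lemma is the main step. A cost of $\Delta$ per vertex cannot pay for choosing the misclassified vertices among all $n$ vertices. We show that each component of $S_x$ either costs essentially as much as it would alone, or meets a small set that is determined by a sparse sample of $S_x$ and by the hubs in $S_x$.

\begin{lemma}\label{llarge}
Suppose that $\Lambda\le\ell$. The sum of $e^{-L_x/8}$ over those $x\in\sU$ for which $|S_x|>\ell^2$ or $S_x$ contains a hub is $O(1/n)$.
\end{lemma}

\begin{proof}
Fix a set $B$ of hubs and an integer $m\ge0$, and let $h=\sum_{u\in B}d_u$. Consider the $x\in\sU$ with $S_x=B\cup S$, where $|S|=m$ and $S$ contains no hub. Let $J'_{uv}=J_{uv}\mathbf 1\{J_{uv}\le\ell^{-10}\}$.

For each such $x$ there is $F\subseteq S$ with $|F|\le2m/\ell^2$ such that, for all $u\in[n]$,
\begin{equation}\label{sample}
J'(u,S)>1/\ell\quad\Longrightarrow\quad J'(u,F)\ge1/(2\ell^3).
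\end{equation}
To see this, put each vertex of $S$ in $F$ independently with probability $\ell^{-2}$. The size bound fails with probability at most $1/2$. If $J'(u,S)>1/\ell$, then $J'(u,F)$ is a sum of independent variables in $[0,\ell^{-10}]$ with mean above $\ell^{-3}$. By Chernoff's inequality, \eqref{sample} fails for some $u$ with probability at most $ne^{-\ell^7/8}<1/2$. Choose one such $F$ for each $x$. The number of possible sets $F$ is at most $(n+1)^{2m/\ell^2}\le e^{3m/\ell}$.

Now fix $F$ as well, and let
\[
U=\{u:J'(u,F)\ge1/(2\ell^3)\ \text{ or }\ J(u,B)>1/\ell\}.
\]
Since $F$ contains no hub,
\[
|U|\le2\ell^3\cdot100\kappa\ell\,|F|+\ell h\le q^3m+\ell h .
\]
Call a component of $G[S]$ \emph{free} if it misses $U$. Let $P_0$ be the union of $B$ and the components that are not free. If $u$ lies in a free component $P$, then \eqref{sample} gives
\[
J(u,S_x\setminus P)\le J'(u,S)+J(u,B)\le2/\ell .
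\]
Hence the partition of $S_x$ into $P_0$ and the free components has $I\le2m/\ell$. We apply Lemma \ref{ladd}, and bound $L_{x_{P_0}}$ by averaging Assumptions \ref{a1}(1) and \ref{a2}(3). This gives
\[
L_x\ge\frac h{2\kappa}+\frac\Delta2|P_0\setminus B|+\sum_{P\ \mathrm{free}}L_{x_P}-\frac{6m}\ell .
\]
For $z\in\sP$ define
\[
w(z)=e^{8|S_z|/\ell}\Big(e^{-L_z/8}+\mathbf 1\{S_z\cap U\ne\emptyset\}\,e^{-\Delta|S_z|/16}\Big).
\]
The sizes of the components $P$ of $G[S]$ add up to $m$, so
\[
e^{-L_x/8}\le e^{-h/(16\kappa)-7m/\ell}\prod_Pw(x_P).
\]
By \eqref{root},
\[
\sum_{z\in\sP}w(z)\le\Lambda+q^{-17}|U|\le\ell+\frac m\ell+\frac h{80\kappa}.
\]

The assignment $x$ is determined by its labels on $B$, for which there are at most $n^{|B|}$ choices, and by the subset $\{x_P\}$ of $\sP$. The sum of $\prod w$ over all subsets of $\sP$ is at most $\exp(\sum_zw(z))$. After summing over $F$, the total contribution of the pair $(B,m)$ is therefore at most
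\[
n^{|B|+1}e^{-h/(20\kappa)-3m/\ell}\le n^{1-4|B|}e^{-3m/\ell},
\]
where we used $h\ge100\kappa\ell|B|$. There are at most $n+1$ values of $m$, and $\sum_{B\ne\emptyset}n^{-4|B|}\le2n^{-3}$. So the terms with $B\ne\emptyset$ sum to $O(1/n)$. Each term with $B=\emptyset$ and $m>\ell^2$ is at most $n^{-2}$, and these also sum to $O(1/n)$.
\end{proof}

\begin{lemma}\label{lsmall}
With probability $1-o(1)$, every $x$ with $1\le|S_x|\le\ell^2$ satisfies
\[
\xi_x<\sum_P\xi_{x_P}+1/\ell,
\]
where $P$ runs over the components of $G[S_x]$.
\end{lemma}

\begin{proof}
The partition into components has $I\le\ell^{-6}$. Let $\mathbf r_x=\bv_x-\sum_P\bv_{x_P}$. By Lemma \ref{ladd}, $\|\mathbf r_x\|^2\le9\ell^{-6}$ and
\[
\xi_x\le\sum_P\xi_{x_P}+\langle\bW,\mathbf r_x\rangle+\tfrac32\ell^{-6}.
\]
We have $\Pr(\langle\bW,\mathbf r_x\rangle>1/(2\ell))\le e^{-\ell^4/72}$, and there are at most $(nk)^{\ell^2}\le e^{2\ell^3}$ assignments to consider. A union bound completes the proof.
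\end{proof}

\begin{lemma}\label{lpois}
Let $\mathcal F\subseteq\sP_0$, and suppose that $\lambda_{\mathcal F}=\sum_{x\in\mathcal F}Q(\sqrt{L_x}/2)$ is bounded. Then
\[
\Pr(\xi_x<0\text{ for all }x\in\mathcal F)=e^{-\lambda_{\mathcal F}}+o(1).
\]
\end{lemma}

\begin{proof}
Each term of $\lambda_{\mathcal F}$ is at most $e^{-\Delta/8}=o(1)$, so $\prod_{x\in\mathcal F}(1-Q(\sqrt{L_x}/2))=e^{-\lambda_{\mathcal F}}+o(1)$. By Lemma \ref{lgauss}, it remains to show that
\begin{equation}\label{pairs}
\sum_{x\ne z\in\mathcal F}|r_{xz}|\exp\Big(-\frac{A^2}{8(A+2t)}\Big)\to0,
\end{equation}
where $r_{xz}$ is the correlation of $\xi_x$ and $\xi_z$, $A=L_x+L_z$, and $t=\max\{\langle\bv_x,\bv_z\rangle,0\}$. By \eqref{mills}, $Z=\sum_{x\in\mathcal F}e^{-L_x/8}=O(\sqrt\ell)$.

First suppose that $S_x\cup S_z$ is not connected in $G$. Then the two sets are disjoint and no edge joins them. By Lemma \ref{ladd}, both $t$ and $|r_{xz}|$ are at most $\ell^{-8}$. Since $A^2/(A+2t)\ge A-2t$, these pairs contribute $O(\ell^{-8}Z^2)=o(1)$.

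Now suppose that $S_x\cup S_z$ is connected. Put $A'=A-2t=\min\{A,L(x,z)\}$. Since $D(x,z)\le|S_x|+|S_z|$, Assumptions \ref{a1}(1) and \ref{a2}(2) give $A'\ge\Delta D(x,z)$. Also
\[
\frac{A^2}{A+2t}=\frac{A^2}{2A-A'}\ge\frac{2A+A'}4 .
\]
The corresponding term of \eqref{pairs} is thus at most
\[
e^{-A/16-\Delta D(x,z)/32}\le\tfrac12\big(e^{-L_x/8}+e^{-L_z/8}\big)q^{-15D(x,z)}.
\]
Given $x$, we count such $z$ with $D(x,z)=j$. The vertices where $x$ and $z$ differ lie in $S_x\cup S_z$ and include all of $S_z\setminus S_x$. They can therefore be listed so that each one lies in $S_x$, or is adjacent to $S_x$ or to an earlier vertex of the list. The set $S_x\cup S_z$ has at most $2\ell$ vertices and no hub. So there are at most $2\ell(g+1)k\le q^{13}$ choices for each new vertex and its label, and at most $q^{13j}$ choices of $z$. These pairs contribute at most $Z\sum_{j\ge1}q^{-2j}=o(1)$.
\end{proof}

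\begin{lemma}\label{lnear}
We have $\Pr(\xi_x<0\text{ for all }x\in\sU\setminus\{y\})=e^{-\lambda}+o(1)$.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. In the first case, fix $t>0$ and choose $\mathcal F\subseteq\sP_0$ with $t\le\lambda_{\mathcal F}\le t+1$. By Lemma \ref{lpois} the probability is at most $e^{-t}+o(1)$. As $t$ is arbitrary, it tends to $0$.

In the second case $\Lambda=O(\sqrt\ell)$, and each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item We have $\xi_x<0$ for all $x\in\sU$ such that $|S_x|>\ell^2$ or $S_x$ contains a hub. This follows from Lemma \ref{llarge} and \eqref{tail}.
\item The conclusion of Lemma \ref{lsmall} holds.
\item We have $\xi_x<-1/\ell$ for all $x\in\sP\setminus\sP_0$. This follows from Lemma \ref{lcount} and \eqref{tail}.
\item No $x\in\sP_0$ has $\xi_x\in[-1/\ell,0]$. Indeed, the density of $\xi_x$ on this interval is at most $(2\pi L_x)^{-1/2}e^{1/2-L_x/8}\le e^{-L_x/8}$, so the probability of an exception is at most $\Lambda/\ell$.
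\end{enumerate}
Suppose that (1)--(4) hold and that $\xi_x<0$ for all $x\in\sP_0$. By (3) and (4), $\xi_x<-1/\ell$ for all $x\in\sP$. By (1) and (2), $\xi_x<0$ for all $x\in\sU\setminus\{y\}$. Hence the required probability differs by $o(1)$ from that in Lemma \ref{lpois} with $\mathcal F=\sP_0$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t1}.}
Up to a null event, $\hat y\in C(y)$ if and only if $\xi_x<0$ for all $x\in\Gamma\setminus C(y)$. The variable $\xi_x$ depends only on $C(x)$, and $\sU\cap C(y)=\{y\}$ by Assumption \ref{a1}(1). The probability that $\xi_x\ge0$ for some $x\in\Gamma$ whose class misses $\sU$ is at most $k^ne^{-R/8}$, which tends to $0$ by \eqref{glob8}. Now apply Lemma \ref{lnear}.\hfill$\Box$

\subsection{Example concerning condition \eqref{loc}}

\begin{example}\label{ex5}
Let $p=k=n$, $\theta(x,i,a)=\mathbf 1\{i=a\}$ and $\sU=\Gamma=\Omega$. Take independent noise, with $\sigma_\alpha^{-2}=3\log n$ in the first column and $\sigma_\alpha^{-2}=20\log n$ elsewhere. Then $J=0$, $\kappa=1$ and $\Delta=6\log n\ge5\log(k\kappa\log n)$. Here $\lambda=n^{1/4+o(1)}\to\infty$. However, the MLE selects the largest entry of each column, and it succeeds with probability tending to $1$, because $\sqrt{3\log n}$ exceeds the maximum $(1+o(1))\sqrt{2\log n}$ of $n$ standard Gaussian variables. So Theorem \ref{t1} is false with $5$ in place of $500$.
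\end{example}

\section{Community Detection on Gaussian Mixture Models with Weak Global Separation}\label{gm2}

In this section we prove Theorems \ref{t2} and \ref{t3}. Let $\sC=\{\mu_x:x\in\Gamma\}$, so that $|\sC|\le e^H$. We observe $Y=\mu+\bW$ with $\mu=\mu_y\in\sC$, and we write $\rho(\mu)$ for $\rho(y)$. The estimators in the two lemmas use auxiliary randomness, which is removed afterwards.

\begin{lemma}\label{lball}
There is a randomized estimator $\bar m=\bar m(Y)$ such that, for all $\mu\in\sC$ and $r>2H$,
\[
\EE\|\bar m-\mu\|^2\le2H,\qquad\Pr(\|\bar m-\mu\|^2>r)\le\exp\Big(-\frac{(r-2H)^2}{8r}\Big).
\]
\end{lemma}

\begin{proof}
Add an independent Brownian bridge to $(tY)_{0\le t\le1}$. The result is $Y_t=t\mu+B_t$, where $B$ is a standard Brownian motion. Let $m_t$ be the mean of the probability measure on $\sC$ proportional to $\exp(\langle\nu,Y_t\rangle-t\|\nu\|^2/2)$, and let $\bar m=\int_0^1m_t\,dt$. Put
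\[
X=\int_0^1\langle m_t-\mu,dB_t\rangle,\qquad V=\int_0^1\|m_t-\mu\|^2dt\ge\|\bar m-\mu\|^2 .
\]
The process $Z_t=\sum_{\nu\in\sC}\exp(\langle\nu-\mu,B_t\rangle-t\|\nu-\mu\|^2/2)$ satisfies $dZ_t=Z_t\langle m_t-\mu,dB_t\rangle$. Hence $Z_1=|\sC|e^{X-V/2}$. The term $\nu=\mu$ shows that $Z_1\ge1$, so $X\ge V/2-H$.

The integrand of $X$ is bounded. Thus $\EE X=0$, which gives the first bound. Also $\EE e^{\tau X-\tau^2V/2}=1$, which gives $\EE e^{\tau(1-\tau)V/2}\le e^{\tau H}$ for $0<\tau<1$. Markov's inequality with $\tau=(r-2H)/(2r)$ gives the second bound.
\end{proof}

The next lemma creates a weak second observation without degrading the first.

\begin{lemma}\label{lamp}
Let $\eta>0$. There is a randomized map $Y\mapsto(Y',Y'')$ such that, for every $\mu\in\sC$, the law of $(Y',Y'')$ is within total variation distance $\eta\sqrt H$ of $\sN(\mu,I)\otimes\sN(\mu,\eta^{-1}I)$.
\end{lemma}

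\begin{proof}
Let $\bW_1,\bW_2$ be new independent standard Gaussian vectors. The vectors $Y^\pm=Y\pm\bW_1$ are independent, each with law $\sN(\mu,2I)$. Lemma \ref{lball}, rescaled and applied to $Y^-$, gives an estimator $m$ with $\EE\|m-\mu\|^2\le4H$. Let $b=(1+2\eta)^{-1/2}$ and $Y^*=m+b(Y^+-m)$. Given $(Y^-,m)$, the law of $Y^*$ is $\sN(\mu+(1-b)(m-\mu),2b^2I)$. Its total variation distance from $\sN(\mu,2b^2I)$ is at most
\[
\frac{(1-b)\|m-\mu\|}{2\sqrt\pi\,b}\le\frac\eta2\|m-\mu\| .
\]
Therefore the law of $(Y^-,Y^*)$ is within $\eta\sqrt H$ of $\sN(\mu,2I)\otimes\sN(\mu,2b^2I)$. Set
\[
\bar Y=\frac{Y^-+(1+2\eta)Y^*}{2(1+\eta)},\qquad Y'=\bar Y+\sqrt{\frac\eta{1+\eta}}\,\bW_2,\qquad Y''=\bar Y-\frac{\bW_2}{\sqrt{\eta(1+\eta)}} .
\]
Under the product law, $\bar Y\sim\sN(\mu,(1+\eta)^{-1}I)$, and $Y',Y''$ are jointly Gaussian and uncorrelated, with the required marginals.
\end{proof}

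\noindent\textbf{Proof of Theorem \ref{t2}.}
Put
\[
R_0=4H+a\sqrt H\le5H,\qquad r=2H+\tfrac14a\sqrt H\le\tfrac94H,\qquad\eta=\frac{2\log H}H .
\]
We first construct a randomized estimator whose error probability is at most $\rho(\mu)+\varepsilon$ for every $\mu$. By Lemma \ref{lamp}, at a cost of $2\log H/\sqrt H$ in probability, we may assume that we have independent $Y'\sim\sN(\mu,I)$ and $Y''\sim\sN(\mu,\eta^{-1}I)$. Let $\mathcal L$ be the set of $\nu\in\sC$ such that
\begin{enumerate}
\item $\|\nu-\bar m(Y')\|^2\le r$; and
\item $\|Y'-\nu\|<\|Y'-\nu'\|$ for all $\nu'\in\sC$ with $0<\|\nu-\nu'\|^2<R_0$.
\end{enumerate}
By Lemma \ref{lball}, $\Pr(\mu\notin\mathcal L)\le e^{-a^2/288}+\rho(\mu)$.

By (2), distinct members of $\mathcal L$ are at squared distance at least $R_0$. With $j=|\mathcal L|$, this and (1) give
\[
j(j-1)R_0\le\sum_{\nu,\nu'\in\mathcal L}\|\nu-\nu'\|^2\le2j\sum_{\nu\in\mathcal L}\|\nu-\bar m(Y')\|^2\le2j^2r .
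\]
Hence $j\le R_0/(R_0-2r)\le10\sqrt H$. Output the member of $\mathcal L$ nearest to $Y''$, or any point of $\sC$ if $\mathcal L$ is empty. The list is independent of $Y''$. Given a list containing $\mu$, the output is therefore wrong with probability at most $je^{-\eta R_0/8}\le10/\sqrt H$. The total error probability is at most $\rho(\mu)+\varepsilon$.

For a probability vector $\pi$ on $\sC$, let $\nu_\pi(Y)$ maximize $\pi(\nu)f_\nu(Y)$, where $f_\nu$ is the density of $\sN(\nu,I)$. The maximizer is unique for almost every $Y$, and it is the penalized MLE with $\mathrm{pen}(x)=-2\log\pi(\mu_x)$. Let $E_\pi(\mu)$ be its error probability under $\mu$. This is the Bayes estimator, so its $\pi$-average error is at most that of the estimator above. Thus
\begin{equation}\label{bayes}
\Psi(\pi):=\sum_\nu\pi(\nu)\big(E_\pi(\nu)-\rho(\nu)\big)=1-\int\max_\nu\pi(\nu)f_\nu-\sum_\nu\pi(\nu)\rho(\nu)\le\varepsilon .
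\end{equation}
For uniform $\pi$ the estimator is the MLE, and $E_\pi(\mu)\ge\rho(\mu)$ for every $\mu$. Part (2) follows from \eqref{bayes} and Markov's inequality.

For part (1), let $\pi$ maximize the continuous function $\Psi$. Fix $\mu$, and put $\pi_t=(1-t)\pi+t\delta_\mu$. For almost every $Y$, the right derivative of $\max_\nu\pi_t(\nu)f_\nu(Y)$ at $t=0$ is $(\mathbf 1\{\nu_\pi=\mu\}-\pi(\nu_\pi))f_{\nu_\pi}(Y)$. The difference quotients are dominated by $\sum_\nu f_\nu(Y)$. Hence
\[
0\ge\frac d{dt}\Psi(\pi_t)\Big|_{t=0+}=E_\pi(\mu)-\rho(\mu)-\Psi(\pi),
\]
and \eqref{bayes} gives $E_\pi(\mu)\le\rho(\mu)+\varepsilon$.\hfill$\Box$

\bigskip

\noindent\textbf{Proof of Theorem \ref{t3}.}
Apply Theorem \ref{t2} with $H=n\log k$ and $a=\min\{\sqrt H,(R-4H)/\sqrt H\}$. By \eqref{glob4}, $\varepsilon\to0$. Let $\mathcal X$ be the exceptional set in part (2) of that theorem. By Assumption \ref{a1}(2), every $x\in\Gamma$ with $0<L(x,y)<R$ is equivalent to a member of $\sU\setminus\{y\}$. Therefore
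\[
\rho(y)\le\Pr(\xi_x\ge0\text{ for some }x\in\sU\setminus\{y\})\le\Pr(\hat y\notin C(y)).
\]
In case (1), the middle term is at most $\sum_{j\ge1}(nk)^je^{-j\Delta/8}=o(1)$. In case (2), it equals $1-e^{-\lambda}+o(1)$ by Lemma \ref{lnear}. All the claims now follow from Theorem \ref{t2}.\hfill$\Box$

\subsection{Example concerning the penalty}

\begin{example}\label{expen}
Every configuration of $k^n$ points occurs in the model up to isometry, since $\theta(x,i,a)$ may be any function of $(x,i)$. Let $\Gamma=\Omega$ and $H=n\log k$. Take $\mu_y=0$, and let the other signals be orthogonal with squared norm $6H$. Then $\rho(y)=0$. However, $\max_x\xi_x=(\sqrt{12}-3+o(1))H$ in probability, so the unpenalized MLE fails at $y$.
\end{example}

\section{Community Detection on $k$-Community Hypergraphs}\label{hg}

In this section we verify the hypotheses of Theorem \ref{t1} for hypergraphs, and then work out three examples.

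\bigskip

\noindent\textbf{Proof of Theorem \ref{t4}.}
Let $\gamma$ and $\bar\gamma$ be the smallest and the largest positive difference between two values of $\phi$. Put $c_1=\gamma^2(c/2)^{s-1}$.

Let $x,z\in\sU$. For each $b\in[k]$, the set $Z_b$ of vertices labelled $b$ by all of $x,y,z$ has weight at least $cM/2$. Suppose that $x(u)\ne z(u)$. There are a position $i$ and labels $(b_j)_{j\ne i}$ for which putting $x(u)$ or $z(u)$ at position $i$ gives different values of $\phi$. The hyperedges with $\alpha_i=u$ and $\alpha_j\in Z_{b_j}$ for $j\ne i$ contribute at least $c_1\omega_uM^{s-1}$ to $L(x,z)$. These sets of hyperedges are disjoint for different $u$. Hence
\[
L(x,z)\ge c_1M^{s-1}\,\omega(\{u:x(u)\ne z(u)\}).
\]
Also $d_u\le s\bar\gamma^2\kappa_0\,\omega_uM^{s-1}$. So Assumptions \ref{a1}(1) and \ref{a2} hold with
\[
\Delta=c_1M^{s-1}\min_u\omega_u,\qquad\kappa=s\bar\gamma^2\kappa_0/c_1 .
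\]
With $C_0=1000/c_1$, condition \eqref{loc} holds for large $n$.

Let $\epsilon=c/(4k^2)$ and $R=\gamma^2(\epsilon M)^s$. Summing hypothesis (3) over $u$ gives $M^s/n\to\infty$, so \eqref{glob8} holds. It remains to check Assumption \ref{a1}(2). Suppose that $L(x,y)<R$, and let
\[
\mathcal R=\{(a,b):\omega(x^{-1}(a)\cap y^{-1}(b))\ge\epsilon M\}.
\]
If $(a_1,b_1),\dots,(a_s,b_s)\in\mathcal R$, then $\phi(a_1,\dots,a_s)=\phi(b_1,\dots,b_s)$, since otherwise the corresponding hyperedges alone would contribute at least $R$. By hypothesis (1), every $b$ is the second coordinate of a pair in $\mathcal R$. Consequently, if $(a,b),(a,b')\in\mathcal R$, then replacing a coordinate $b$ by $b'$ never changes $\phi$, and so $b=b'$. Thus $\mathcal R$ is the graph of a permutation $w$ of $[k]$ that preserves $\phi$. The assignment $w\circ x\in C(x)$ differs from $y$ on a set of weight at most $k^2\epsilon M=cM/4$, so it lies in $\sU$. Theorem \ref{t1} now applies.\hfill$\Box$

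\subsection{Examples of Theorem \ref{t4}}

In both examples $y\in\Omega_c$ and the weights $\omega_u$ are equal.

\begin{example}
Let $\tau/\log\log n\to\infty$. Suppose that the numbers $n^{s-1}\sigma_\alpha^{-2}$ lie between $\tau$ and a fixed power of $\log n$, and are otherwise arbitrary. Theorem \ref{t4} applies with $\omega_u^s=\tau/n^{s-1}$. Since $J_{uv}\le(\log n)^{O(1)}/n$, the graph $G$ has no edges. If $L_{u,b}$ is the cost of giving the label $b$ to the single vertex $u$, then
\[
\Pr(\hat y\in C(y))=\exp\Big(-\sum_u\sum_{b\ne y(u)}Q\big(\tfrac12\sqrt{L_{u,b}}\big)\Big)+o(1).
\]
When the intensities are equal, $L_{u,b}$ depends only on $(y(u),b)$. Exact recovery then occurs if and only if
\[
\min_{u,\,b\ne y(u)}L_{u,b}-8\log n+4\log\log n\to\infty .
\]
\end{example}

\begin{example}\label{exblock}
Let $k=s=2$ and $\phi(a,b)=\mathbf 1\{a=b\}$. Divide the vertices into blocks of size $j$, where $2\le j=o(\log n/\log\log n)$ and $j$ divides $n$. Let $\sigma_{uv}^{-2}=17\log n$ within a block and $\sigma_{uv}^{-2}=\tau/(2n)$ otherwise, where $j\tau$ is of order $\log n$. Theorem \ref{t4} applies with $\omega_u^2=\tau/(2n)$ and $\kappa_0=(\log n)^2$.

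The components of $G$ are the blocks. Relabelling a nonempty proper part of a block costs at least $34\log n$, while relabelling a whole block costs $j\tau(1-j/n)$. Hence
\[
\Pr(\hat y\in C(y))=\exp\Big(-\frac nj\,Q\big(\tfrac12\sqrt{j\tau(1-j/n)}\big)\Big)+o(1),
\]
and the threshold is at $\tau\sim8\log n/j$. The cost per vertex of a block is less than $\tau$, so \eqref{loc8} requires at least $j$ times this signal strength. The converses in \cite[Theorem 2.9]{Li} and \cite[Proposition 2.5]{LY} use one-vertex alternatives, and do not apply here.
\end{example}

\subsection{Example of Theorem \ref{t3}}

\begin{example}\label{expar}
Let $k=2$ and $\Gamma=\Omega$, and let $s\sim(\log n)^2$ be odd. Let $\phi\in\{0,1\}$ be the parity of the sum of the labels, and let all intensities equal $\sigma$. With $T=n^s/(2\sigma^2)$,
\[
L(x,z)=T\Big(1-\big(1-2D(x,z)/n\big)^s\Big).
\]
Suppose that $T$ is of order $n$, and put $\epsilon=(\log\log n)/(10s)$. While $D\le2\epsilon n$, increasing $D$ by one increases $L$ by at least $(2+o(1))(sT/n)(\log n)^{-2/5}$. If $D>\epsilon n$, then $L\ge T(1-(\log n)^{-1/5})$. Thus Assumption \ref{a1} holds for every $y$, with $\sU=\{x:D(x,y)\le\epsilon n\}$, $\Delta/\log n\to\infty$ and $R=(1-o(1))T$.

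Fix $\delta\in(0,1)$. If $T\ge(4+\delta)n\log2$, then Theorem \ref{t3}(1) applies. The distances are invariant under the symmetries of the cube, so the error probability of $\hat y$ does not depend on $y$. Hence the MLE itself achieves exact recovery for every $y$, although \eqref{glob8} fails when $T\le8n\log2$.

Suppose instead that $T\le(4-\delta)n\log2$. Let $P_y$ be the law of the observation, and let $P_0$ be its law when every signal entry is $1/2$. Under $P_y$, the variable $\log(dP_y/dP_0)$ has law $\sN(T/4,T/2)$. For any estimator $y'$ and $t=(1-\delta/8)n\log2$,
\[
2^{-n}\sum_yP_y(y'=y)\le2^{-n}e^t\sum_yP_0(y'=y)+\Pr(\sN(T/4,T/2)>t)\to0 .
\]
So the constant $4$ in \eqref{glob4} is optimal.
\end{example}

\appendix

\section{Maximum of Correlated Gaussian Random Variables}\label{app}

The following is a variant of the normal comparison lemma \cite[Theorem 4.2.1]{LLR}.

\begin{lemma}\label{lgauss}
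Let $\bv_1,\dots,\bv_N$ be nonzero vectors. Put $L_i=\|\bv_i\|^2$, $\xi_i=\langle\bW,\bv_i\rangle-L_i/2$, $r_{ij}=\langle\bv_i,\bv_j\rangle/\sqrt{L_iL_j}$ and $t_{ij}=\max\{\langle\bv_i,\bv_j\rangle,0\}$. Then
\[
\Big|\Pr\big(\max_i\xi_i<0\big)-\prod_i\big(1-Q(\sqrt{L_i}/2)\big)\Big|\le\frac14\sum_{i<j}|r_{ij}|\exp\Big(-\frac{(L_i+L_j)^2}{8(L_i+L_j+2t_{ij})}\Big).
\]
\end{lemma}

\begin{proof}
Let $u_i=\sqrt{L_i}/2$. For $0\le\tau\le1$, let $F(\tau)$ be the probability that a centered Gaussian vector with unit variances and correlations $\tau r_{ij}$ lies below $(u_i)$ in every coordinate. The function $F$ is continuous, and we must bound $|F(1)-F(0)|$.

For $\tau<1$ the vector has a density $f_\tau$, and $\partial_\tau f_\tau=\sum_{i<j}r_{ij}\partial_i\partial_jf_\tau$. Integrate the $(i,j)$ term in the coordinates $i$ and $j$, and then extend the remaining integrals to the whole line. This gives
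\[
|F'(\tau)|\le\sum_{i<j}\frac{|r_{ij}|}{2\pi\sqrt{1-\tau^2r_{ij}^2}}\exp\big(-\tfrac12\mathbf u^{\top}S^{-1}\mathbf u\big),
\]
where $\mathbf u=(u_i,u_j)^\top$ and $S$ is the $2\times2$ correlation matrix with off-diagonal entry $\tau r_{ij}$. By the Cauchy--Schwarz inequality,
\[
\mathbf u^\top S^{-1}\mathbf u\ge\frac{\|\mathbf u\|^4}{\mathbf u^\top S\mathbf u}\ge\frac{(L_i+L_j)^2}{4(L_i+L_j+2t_{ij})}.
\]
Finally, integrate in $\tau$, using $\int_0^1(1-\tau^2r_{ij}^2)^{-1/2}d\tau\le\pi/2$.
\end{proof}

\end{document}
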